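# A Square-Root Law for Complete Subset Averaging with Many Instruments

Claude

*Autonomous unpublished manuscript*

**Abstract.** The complete subset averaging (CSA) 2SLS estimator of Lee and Shin (2021) averages the first stage over all subsets of $k$ instruments. We determine how much it can gain over the ridge first stage that spreads $d$ degrees of freedom evenly over the instruments. For instruments in general position and $d\ge 2k$ below their rank, the approximation error of CSA is at least a birthday probability times that of ridge. This constant is exact when $d$ divides the number of instruments. Consequently, CSA can lower the effective number of instruments to the order of its square root, and no further.

With one endogenous regressor, normal homoskedastic errors and nonrandom tuning, we also bound the approximate mean squared error of CSA-2SLS from below, with a sharp exponent. In this model, CSA-2SLS can be asymptotically efficient only if bias-corrected ridge can. Without the correction, ridge can be inconsistent for every $d$ in a design where CSA-2SLS is $\sqrt N$-consistent.

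## 1. Introduction

Two-stage least squares (2SLS) has a bias that grows with the number of instruments. One can reduce it by selecting instruments (Donald and Newey, 2001), averaging nested first stages (Kuersteiner and Okui, 2010), or regularizing the first stage (Carrasco, 2012). Lee and Shin (2021) instead average, with equal weights, all first stages that use $k$ of the $K$ instruments. They derive the approximate mean squared error (MSE) of the resulting CSA-2SLS estimator and establish the optimality of their choice of $k$ within the CSA family.

That result does not say how good the family is. Lee and Shin motivate it by the connection between complete subset regression and ridge regression (Elliott, Gargano and Timmermann, 2013). The connection is exact for orthogonal instruments, but then CSA-2SLS is just 2SLS. All of the gain comes from correlation among the instruments. We ask how large this gain can be when the correlation is unrestricted.

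Our benchmark is *balanced ridge*, whose penalties give every instrument the same share of $d$ degrees of freedom. Like CSA, it does not depend on the order or the units of the instruments. We obtain three results.

First, we prove a lower bound on the approximation error of CSA. Let $P^k$ and $R_d$ be the two first-stage matrices. For instruments in general position with rank $r$, and for $2k\le d<r$,

$$I-P^k\ \succeq\ \prod_{j=0}^{k-1}\frac{1-j/d}{1-j/K}\,(I-R_d).$$

When $d$ divides $K$, the constant is the probability that $k$ people drawn from a population of $K$, with $d$ equally common birthdays, all have different birthdays. In that case it cannot be improved. Subsets of size $k$ can therefore do the work of order $k^2$ ridge degrees of freedom, but not more.

Second, we determine the range of the bias comparison. If the best balanced ridge has $\kappa$ effective instruments, the best CSA has between order $\sqrt\kappa$ and order $\kappa\log\kappa$. Both orders occur.

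Third, in the normal homoskedastic model we bound the approximate MSE of CSA-2SLS from below by means of bias-corrected ridge. The link is a match of exponents. The many-instrument term is of order $k^2/N$ for CSA-2SLS and at most of order $d/N$ for bias-corrected ridge, so the correction pays for the move from $k$ to $d=2k^2$. We also show that the sample versions of Lee and Shin's approximation and rate conditions, for some choice of $k$, are necessary for the CSA family to contain an efficient estimator.

The results have two limitations. The statements about estimators assume one endogenous regressor, normal homoskedastic errors, and tuning that does not depend on the errors. The matrix inequalities need none of these. Also, the examples are worst cases, and two of them have nearly collinear instruments. They show what a general theorem can assert, and are not meant to describe typical applications.

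We close with related work. Existing two-sided comparisons between averaged fits and ridge use randomness in the design or in the projections. They cover Gaussian designs (LeJeune, Javadi and Baraniuk, 2020), asymptotically free sketches (Patil and LeJeune, 2024), and sub-Gaussian sketches (Dereziński, Liang, Liao and Mahoney, 2020). Determinantal weights on the subsets reproduce ridge exactly (Mutný, Dereziński and Krause, 2020).

For sampled columns, Bach (2013), Alaoui and Mahoney (2015), and Dereziński, Needell, Rebrova and Yang (2025) show that sufficiently large subsets do about as well as ridge. They use leverage conditions, leverage sampling, or randomized preprocessing. Theorem 2 below is a version of these results. Theorem 1 goes in the opposite direction and limits how much *better* uniform subsets can be. We know of no earlier bound of this kind that is free of coherence and conditioning assumptions.

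Several tools are borrowed. Rescaling vectors to control their leverage appears in Forster (2002) and Cohen et al. (2015). The convex duality in Lemma 1 is standard, and Rhee (2026) uses it for a different ridge calibration. The proof of Theorem 1 uses a volume sampling identity (Deshpande et al., 2006; Rodomanov and Kropotov, 2020). Comparing uniform and determinantal sampling after equalizing marginals is an idea found in Anari and Dereziński (2020). The proof of Theorem 4 uses Maurey's sampling argument (Pisier, 1981).

Section 2 defines the estimators, Section 3 states the bounds, and Section 4 gives designs that attain them. The proofs are in the Appendix.

## 2. Model and Estimators

Consider

$$y=X\beta+\varepsilon,\qquad X=f+u,$$

where $y,X,f\in\mathbb R^N$ and $\beta$ is a scalar. The reduced form $f\neq0$ and the $N\times K$ instrument matrix $Z=(z_1,\dots,z_K)$ are nonrandom and may change with $N$. Any included exogenous variables have been partialled out. Write $n=f'f$, which is of order $N$ under strong identification. We write $A\succeq B$ when $A-B$ is positive semidefinite.

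**Assumption 1.** $Z$ has rank $r\ge1$, and any $r$ of its columns are linearly independent.

This is what we mean by general position. It holds whenever $Z$ has full column rank, and it also allows $K>N$.

**Assumption 2.** The pairs $(\varepsilon_i,u_i)$ are i.i.d. centered normal with a fixed nonsingular covariance matrix and $\sigma_{u\varepsilon}\ne0$. Moreover, $n\to\infty$ and $n\le C_0N$ for a constant $C_0$.

Let $P_J$ be the projection onto the span of $\{z_j:j\in J\}$. The CSA matrix is

$$P^k=\binom Kk^{-1}\sum_{|J|=k}P_J .$$

For real $d$ with $0<d<r$, the balanced ridge matrix is

$$R_d=Z(Z'Z+\Lambda)^{-1}Z',$$

where $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_K)$ is positive definite and solves

$$\big[(Z'Z+\Lambda)^{-1}Z'Z\big]_{jj}=d/K,\qquad j=1,\dots,K. \tag{1}$$

By Lemma 1, the solution exists, is unique, and is found by minimizing a convex function. We have $\operatorname{tr}P^k=k$ and $\operatorname{tr}R_d=d$. For orthogonal instruments, $R_k=P^k$. For $k\ge r$ and $d\ge r$ we set both matrices equal to the projection $P_Z$ onto all instruments. The bias-corrected first stage, in the manner of Nagar (1959), is

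$$\bar R_d=R_d-N^{-1}\operatorname{tr}(R_d)\,I .$$

A symmetric first stage $A$ gives the estimator $\widehat\beta(A)=X'Ay/X'AX$. Define

$$a(A)=\frac{f'Af}{n},\qquad \kappa(A)=\frac{\operatorname{tr}A}{a(A)},\qquad v(A)=\frac1n\Big\|\frac{Af}{a(A)}-f\Big\|^2 .$$

Here $1-a(P^k)$ is the average relative approximation error of the subset regressions. The leading bias $E[X'A\varepsilon]/f'Af$ equals $\sigma_{u\varepsilon}\kappa(A)/n$, so we call $\kappa(A)$ the *effective number of instruments*. The quantity $v(A)$ is the squared tangent of the angle between $Af$ and $f$.

Under Assumption 2, we define the approximate MSE by

$$S(A)=\frac1nE\Big(\frac{X'A\varepsilon}{a}-f'\varepsilon\Big)^2=\sigma_\varepsilon^2v+\sigma_{u\varepsilon}^2\frac{\kappa^2}{n}+(\sigma_u^2\sigma_\varepsilon^2+\sigma_{u\varepsilon}^2)\frac{\operatorname{tr}(A^2)}{a^2n}. \tag{2}$$

If $a(A)=0$, we set $\kappa=v=S=\infty$. For $A\succeq0$, the third term in (2) is at most a constant times the second.

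Lee and Shin's criterion is exactly $a^2N/n$ times the first two terms of $S(P^k)$, and their approximation condition makes $a\to1$. We use (2) because, like the estimator, it is unchanged when $A$ is rescaled.

We call $\widehat\beta$ *efficient* if $\sqrt n(\widehat\beta-\beta)\to N(0,\sigma_\varepsilon^2)$ in distribution. Tuning parameters may depend on $Z$ and $f$, so the lower bounds cover the oracle choice of $k$.

## 3. Bounds for Complete Subset Averaging

### 3.1 Approximation Error

For $k\le d\le K$, let

$$b(K,d,k)=\prod_{j=0}^{k-1}\frac{1-j/d}{1-j/K}\ \ge\ 1-\frac{k(k-1)}{2d}.$$

**Theorem 1.** *Suppose that Assumption 1 holds and $2\le 2k\le d<r$. Then*

$$I-P^k\succeq b(K,d,k)\,(I-R_d), \tag{3}$$

$$P^k(I-R_d)P^k\preceq \frac{k^2}{d}\,P^k. \tag{4}$$

*If $d$ is an integer that divides $K$ and $N\ge K+d+1$, no larger constant makes (3) valid for all such $Z$.*

Inequality (3) holds for all reduced forms at once. It implies $P^k\preceq R_d+\{k^2/(2d)\}I$. Hence a signal that balanced ridge misses with $d$ degrees of freedom is also missed by CSA until $k$ reaches the order $\sqrt d$.

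In the other direction, the threshold is that of the coupon collector.

**Theorem 2.** *Suppose that Assumption 1 holds, $0<d<r$, and $s=(k-1)/d\ge9$. Then*

$$P^k\succeq\big(1-s^{-1/2}-2d\,e^{-s+\sqrt s\log s}\big)R_d .$$

The factor tends to one if $d\to\infty$ and $k\ge(1+\epsilon)d\log d$ for a fixed $\epsilon>0$. Section 4.2 shows that $(1-\epsilon)d\log d$ does not suffice for any positive constant factor.

### 3.2 Many-Instrument Bias

Let $\kappa_C=\min_{1\le k\le r}\kappa(P^k)$ and $\kappa_R=\inf_{d\ge1}\kappa(R_d)$.

**Corollary 1.** *Under Assumption 1, for every $f$ with $Z'f\ne0$,*

$$\sqrt{\kappa_R/3}\ \le\ \kappa_C\ \le\ 10\,\kappa_R\log(12\kappa_R).$$

*Both bounds are attained up to constants by designs with $\kappa_R\to\infty$.*

Averaging over subset sizes does not evade the lower bound. Since $\operatorname{tr}P^k\ge\kappa_C\,a(P^k)$ for each $k$, every nonzero, nonnegative combination of the $P^k$ has $\kappa\ge\kappa_C$.

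### 3.3 Approximate MSE and Efficiency

Let $S_R=\inf_{d\ge1}S(\bar R_d)$.

**Theorem 3.** *Under Assumptions 1 and 2, there are constants $c,C>0$, depending only on $C_0$ and the error covariance matrix, such that the following hold for $1\le k\le r$.*

*(i) $S(P^k)\ge c\,\min\{1,S_R\}^2$. The exponent 2 cannot be lowered.*

*(ii) If $\Delta=1-a(P^k)+k^2/n\le c$, then $S(\bar R_{2k^2})\le C\Delta$.*

Part (i) places no approximation condition on $f$. Part (ii) gives an explicit rule for replacing a subset size by a ridge parameter.

**Theorem 4.** *Under Assumptions 1 and 2, the following are equivalent.*

*(a) $\widehat\beta(P^k)$ is efficient for some nonrandom sequence $k$.*

*(b) Some nonrandom sequence $k$ satisfies $k^2/n\to0$ and $a(P^k)\to1$.*

*For a sequence as in (b), $\widehat\beta(\bar R_{2k^2})$ is efficient and $\widehat\beta(R_{2k^2})$ is consistent.*

When $n$ is of order $N$, condition (b) is the sample version of the rate and approximation conditions in Lee and Shin's Theorem 1. Weakening it cannot enlarge the set of designs on which some CSA-2SLS estimator is efficient. On every such design, a single bias-corrected ridge regression is efficient too, even if $K$ is much larger than $N$.

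## 4. The Bounds under Different Designs

In this section, the vectors written $e_0,e_g,e_{gj}$ or $e_j$ within one design are orthonormal in $\mathbb R^N$. Each design has full column rank.

### 4.1 Signal in Within-Group Differences

Take $G$ groups of $m\ge2$ instruments, so that $K=Gm$. For $0<\delta<1$, let

$$z_{gj}=e_g+\frac{\delta j}{m}\,e_0+\frac{\delta^2}{m}\,e_{gj},\qquad f=\sqrt n\,e_0 .$$

Each instrument is dominated by an irrelevant group component, but the difference of two instruments from one group reveals $f$. A random subset contains such a pair once $k$ is of order $\sqrt G$. Balanced ridge must first spend one degree of freedom on every group.

We also consider *monotone filters*, meaning nonzero matrices $\chi(ZZ')$ with $\chi$ nonnegative and nondecreasing. These include ordinary ridge and principal components.

**Proposition 1.** *In this design:*

*(i) $1-a(P^k)\le b(K,G,k)+2\delta^2$ for $k\le G$, and $a(R_d)\le\delta d$ for $0<d\le G$.*

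*(ii) If $G\ge9$ and $\delta\le1/G$, then $\kappa_C\le5\sqrt G$. Every $R_d$ has $\kappa\ge G$, and every monotone filter has $\kappa\ge G/2$.*

*(iii) Let Assumption 2 hold with $n=N$, $m=2$, $G=\lfloor N/4\rfloor$ and $\delta=1/G$. Then CSA-2SLS with $k=\lceil2\sqrt G\rceil+1$ is $\sqrt N$-consistent. In contrast, $\widehat\beta(A)$ is inconsistent for every nonrandom sequence $A$ of balanced ridge matrices or monotone filters.*

Letting $\delta\to0$ in (i) with $d=G$ proves that the constant in (3) is exact. Part (ii) attains the lower bound of Corollary 1.

### 4.2 Signal That Requires Every Group

Take $G\ge2$ groups of $G$ instruments. Put $\bar e=G^{-1/2}\sum_ge_g$ and $\delta=G^{-2}$. For $\eta>0$, let

$$z_{gj}=e_g-(1-\delta)G^{-1/2}\bar e+\eta\,e_{gj},\qquad f=\sqrt n\,\bar e .$$

The irrelevant components now cancel only when all groups are represented.

**Proposition 2.** *Let $G\to\infty$ with $\eta=\eta(G)$ sufficiently small. Then $a(R_G)\to1$, while $a(P^k)\to0$ uniformly over $k\le(1-\epsilon)G\log G$ for each fixed $\epsilon\in(0,1)$. Moreover,*

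$$\kappa_R\le(1+o(1))G,\qquad \kappa_C\ge(1-o(1))G\log G .$$

### 4.3 One Common Factor

The last design modifies Lee and Shin's equicorrelated example by allowing three noise levels. Let $K=3m$ and

$$z_j=e_0+\sqrt{\gamma_j}\,e_j,$$

where $\gamma_j$ takes each of the values $1,2,3$ exactly $m$ times.

**Proposition 3.** *Let Assumption 2 hold with $n=N=K^2$. There is a sequence of reduced forms in the span of $Z$ such that $S(P^2)=O(1/N)$ and, for some $c>0$ and all large $N$, $\inf_{d>0}S(\bar R_d)\ge c/\sqrt N$.*

Here $P^2$ is the CSA matrix with $k=2$. The reduced form is chosen to favor CSA, and the constant $c$ is very small. The example serves to show that the exponent in Theorem 3(i) is exact.

## Appendix: Proofs and Lemmas

For $0<d<r$, write $R=R_d$ and define

$$w_j=\lambda_j^{-1/2}z_j,\qquad B=\sum_jw_jw_j',\qquad T=(I+B)^{-1/2},\qquad x_j=Tw_j .$$

The Woodbury identity and (1) give

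$$R=I-T^2=\sum_jx_jx_j',\qquad \|x_j\|^2=d/K. \tag{5}$$

We use two elementary facts. First, if $J$ is a random set with a permutation-invariant law and $|J|\le k$, then

$$EP_J\preceq P^k. \tag{6}$$

For $k<r$, this follows by completing $J$ at random to a set of size $k$. For $k\ge r$ it is immediate. Second, if $0\preceq A\preceq I$, then $A^2\preceq A$ gives

$$1+v(A)\le1/a(A). \tag{7}$$

### A.1 Proof of Theorem 1

Let $\rho=(\rho_1,\dots,\rho_N)$ be the eigenvalues of $R$. They lie in $[0,1]$ and sum to $d$. We work in an eigenbasis of $R$. Let $\phi_k$ be the $k$th elementary symmetric polynomial, and let $\rho_{-i}$ be $\rho$ without its $i$th entry. For $|J|=k$, let $x_J$ be the matrix with columns $x_j$, $j\in J$. Let $Q_J$ be the projection onto the orthogonal complement of these columns.

*Step 1: change of measure.* By the Cauchy–Binet formula,

$$\pi(J)=\det(x_J'x_J)/\phi_k(\rho)$$

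is a probability distribution on the subsets of size $k$. Hadamard's inequality and (5) give $\det(x_J'x_J)\le(d/K)^k$. Therefore

$$\binom Kk^{-1}\ge\omega\,\pi(J),\qquad \omega=\frac{\phi_k(\rho)(K/d)^k}{\binom Kk}\ge b(K,d,k), \tag{8}$$

where the last inequality follows from Lemma 2.

*Step 2: the mean of $Q_J$.* Let $W=E_\pi Q_J$. For a unit vector $\nu$, the matrix determinant lemma gives

$$\det(x_J'x_J)\,\nu'Q_J\nu=\det\big(x_J'(I-\nu\nu')x_J\big).$$

The sum of the right side over $J$ is $\phi_k$ of the eigenvalues of $R^{1/2}(I-\nu\nu')R^{1/2}$. Expanding it in principal minors of that matrix gives

$$\sum_{|L|=k}\Big(\prod_{i\in L}\rho_i\Big)\Big(1-\sum_{i\in L}\nu_i^2\Big)=\sum_i\nu_i^2\,\phi_k(\rho_{-i}).$$

Thus $W$ is diagonal, with entries

$$W_i=\frac{\phi_k(\rho_{-i})}{\phi_k(\rho)}=\frac1{1+\rho_it_i},\qquad t_i=\frac{\phi_{k-1}(\rho_{-i})}{\phi_k(\rho_{-i})}.$$

The entries of $\rho_{-i}$ sum to at least $d-1$. Lemma 2 shows that $\phi_k(\rho_{-i})>0$ and $t_i\le k/(d-k)\le1$. Hence

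$$W^{-1}\preceq I+R. \tag{9}$$

*Step 3: proof of (3).* Take any $f,h\in\mathbb R^N$. The vector $TQ_Jh$ is orthogonal to $z_j$ for all $j\in J$. Therefore

$$f'(I-P_J)f\ge2f'TQ_Jh-\|TQ_Jh\|^2=2f'TQ_Jh-h'Q_Jh+\|R^{1/2}Q_Jh\|^2 .$$

Average under $\pi$ and apply Jensen's inequality to the last term:

$$E_\pi f'(I-P_J)f\ge2f'TWh-h'Wh+\|R^{1/2}Wh\|^2 .$$

With $h=W^{-1}Tf$, the right side equals $f'T(2I-W^{-1}+R)Tf$. By (9), this is at least $f'T^2f=f'(I-R)f$. Each $f'(I-P_J)f$ is nonnegative, so (8) yields (3).

*Step 4: proof of (4).* Let $E$ denote the uniform average over $J$. Lemma 2 and $\binom Kk\le K^k/k!$ give

$$\omega W_i\ge\prod_{j=1}^k(1-j/d)\ge1-k^2/d .$$

By (8), $EQ_J\succeq\omega W$, so $E(I-Q_J)\preceq(k^2/d)I$. Also, $TP_Jf=(I-Q_J)TP_Jf$. For any unit vector $\nu$, the Cauchy–Schwarz inequality now gives

$$(\nu'TP^kf)^2\le E[\nu'(I-Q_J)\nu]\;E\|TP_Jf\|^2\le\frac{k^2}{d}\,f'P^kf .$$

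Maximizing over $\nu$ proves (4). The exactness of the constant follows from Proposition 1(i). ∎

### A.2 Proof of Theorem 2

Draw $j_1,\dots,j_k$ independently and uniformly, and let $J$ be the set of their values. For any $f$, define

$$\widehat B=\frac Kk\sum_lw_{j_l}w_{j_l}',\qquad h=(I+B)^{-1}f,\qquad \zeta=(\widehat B-B)h .$$

Then $f'Rf=\|Bh\|^2+h'Bh$. We have $P_J\succeq I-(I+\widehat B)^{-1}$ and $f=(I+\widehat B)h-\zeta$. Expanding gives

$$f'P_Jf\ge\|Bh\|^2+h'\widehat Bh-\zeta'(I+\widehat B)^{-1}\zeta. \tag{10}$$

The vector $T\zeta$ is a centered sum of independent terms, so (5) gives

$$E\|T\zeta\|^2\le\frac Kk\sum_j\|x_j\|^2(w_j'h)^2=\frac dk\,h'Bh. \tag{11}$$

The unit vectors $\hat x_l=\sqrt{K/d}\,x_{j_l}$ satisfy $E\hat x_l\hat x_l'=R/d$. Put $D_l=sR-\sum_{i\ne l}\hat x_i\hat x_i'$, and let $\mathcal E_l$ be the event $\lambda_{\max}(D_l)\le s-\sqrt s$. On $\mathcal E_l$,

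$$T(I+\widehat B)T\succeq\frac{k-1}{k}\Big(I-\frac{D_l}{s}\Big)\succeq\frac{k-1}{k\sqrt s}\,I .$$

It follows that

$$f'P_Jf\ge\frac1k\sum_l1_{\mathcal E_l}\big\{\|Bh\|^2+K(w_{j_l}'h)^2\big\}-\frac{k\sqrt s}{k-1}\|T\zeta\|^2 .$$

Indeed, this follows from (10) if some $\mathcal E_l$ occurs, and the right side is nonpositive otherwise. Since $\mathcal E_l$ is independent of $j_l$, (6) and (11) give

$$f'P^kf\ge\big(\Pr(\mathcal E_1)-s^{-1/2}\big)f'Rf .$$

To bound $\Pr(\mathcal E_1^c)$, we use the intrinsic dimension argument of Minsker (2017). Lemma 3.4 of Tropp (2012) states that independent random symmetric matrices $Y_l$ satisfy

$$E\operatorname{tr}\exp\Big(\sum_lY_l\Big)\le\operatorname{tr}\exp\Big(\sum_l\log Ee^{Y_l}\Big).$$

Let $\theta=\frac12\log s$ and $\alpha=s(\theta-1+e^{-\theta})\ge0$. Since $Ee^{-\theta\hat x_l\hat x_l'}=I-(1-e^{-\theta})R/d$, we obtain $E\operatorname{tr}e^{\theta D_1}\le\operatorname{tr}e^{\alpha R}$. Put $\psi(t)=e^t-t-1\ge0$. As $ED_1=0$ and $0\preceq R\preceq I$,

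$$E\operatorname{tr}\psi(\theta D_1)\le\operatorname{tr}(e^{\alpha R}-I)\le d\,e^\alpha .$$

We have $\psi(t)\ge e^t/2$ for $t\ge2$, and $\theta(s-\sqrt s)\ge2$. Markov's inequality gives

$$\Pr(\mathcal E_1^c)\le2d\,e^{\alpha-\theta(s-\sqrt s)}=2d\,e^{-s+(1+\theta)\sqrt s}.$$

Finally, $1+\theta\le\log s$ for $s\ge9$. ∎

### A.3 Proof of Corollary 1

Fix $k\le r$. Write $a=a(P^k)$, which is positive, and take $d=2k^2/a\ge2k$. If $d<r$, then (3) gives

$$a(R_d)\ge a-k^2/(2d)=3a/4 .$$

If $d\ge r$, then $a(R_d)\ge a$. In both cases $\kappa(R_d)\le\frac83\kappa(P^k)^2$, which proves the lower bound.

For the upper bound, fix $d\ge1$. If $d\ge r$, then $R_d=P^r$ and there is nothing to prove. Otherwise take

$$k=1+\lceil4d\log(12d)\rceil\le5d\log(12d).$$

Then $s\ge4\log(12d)>9$ and $\log s\le\frac34\sqrt s$. Theorem 2 gives $P^k\succeq(1-\frac13-\frac16)R_d$. Hence $\kappa_C\le10\,\kappa(R_d)\log(12d)$, and $d\le\kappa(R_d)$. Propositions 1(ii) and 2 show that both bounds are attained. ∎

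### A.4 Proof of Theorem 3

Write $\xi_d=1-a(R_d)$. We first show that

$$\xi_d+C_0d/n\le\tfrac12\quad\Longrightarrow\quad S(\bar R_d)\le C(\xi_d+d/n). \tag{12}$$

The condition gives $a(\bar R_d)\ge1/2$. The component of $\bar R_df$ orthogonal to $f$ equals that of $-(I-R_d)f$, so its squared norm is at most $n\xi_d$. Hence $v(\bar R_d)\le4\xi_d$. Also, $\operatorname{tr}\bar R_d=0$ and $\operatorname{tr}\bar R_d^2\le\operatorname{tr}R_d^2\le d$. Now (2) gives (12).

For (i), let $a,\kappa,v,S$ refer to $P^k$. We may assume that $S$ is below a sufficiently small constant, since otherwise the claim holds after decreasing $c$. By (2), $v\le CS$ and $\kappa^2/n\le CS$. As $\kappa\ge k\ge1$, this forces $n\ge4$.

Take $d=\kappa\sqrt n\ge2k$. Inequality (4) holds trivially for $d\ge r$, so it applies in all cases. Writing $f=(f-P^kf/a)+P^kf/a$, we obtain

$$\xi_d\le2v+\frac{2k^2}{da}\le2v+\frac{2\kappa}{\sqrt n}\le C\sqrt S .$$

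Also, $d/n=\kappa/\sqrt n\le C\sqrt S$. Thus (12) gives $S_R\le C\sqrt S$. Proposition 3 shows that the exponent cannot be lowered.

For (ii), take $d=2k^2$. Then $\xi_d\le\frac43\{1-a(P^k)\}$, by (3) if $d<r$ and directly otherwise. Apply (12). ∎

### A.5 Proof of Theorem 4

We may replace $k$ by $\min\{k,r\}$, which changes neither $P^k$ nor $R_{2k^2}$.

Suppose that (b) holds. By (2) and (7), $S(P^k)\to0$, and Lemma 3(i) gives (a). Theorem 3(ii) and Lemma 3(i) show that $\widehat\beta(\bar R_{2k^2})$ is efficient. The proof of Theorem 3(ii) also gives $a(R_{2k^2})\to1$. Hence $\kappa(R_{2k^2})=o(n)$, and Lemma 3(ii) gives consistency.

Suppose that (a) holds. By Lemma 3(iii), the quantities $v$ and $\kappa$ of $P^k$ satisfy $v\to0$ and $\kappa^2/n\to0$. Draw $L$ independent uniform subsets $J_1,\dots,J_L$ of size $k$. The vector

$$\tilde f=\frac1{La}\sum_lP_{J_l}f$$

lies in the span of the instruments in their union. Its mean is $P^kf/a$, and $E\|P_{J_l}f\|^2=an$. Thus $E\|\tilde f-f\|^2\le nv+n/(La)$. By (6),

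$$1-a(P^{Lk})\le v+\kappa/(Lk).$$

Take $L=\lceil\kappa^{1/2}n^{1/4}/k\rceil$. The right side tends to zero and $Lk=o(\sqrt n)$. So the sequence $Lk$ satisfies (b). ∎

### A.6 Proof of Proposition 1

(i) A subset of size $k\le G$ has no two members in the same group with probability $b(K,G,k)$. If it contains $z_{gj}$ and $z_{gl}$ with $j\ne l$, its span contains

$$e_0+\frac{\delta}{j-l}(e_{gj}-e_{gl}).$$

The squared distance of $e_0$ from the span is then at most $2\delta^2$. This proves the first claim.

For the second claim, put $q=d/G\le1$ and

$$B_g=\sum_jw_{gj}w_{gj}',\qquad L_g=\sum_j\lambda_{gj}^{-1},\qquad h=(I+B)^{-1}e_0 .$$

In the inner product defined by $I+B$, the vectors $e_g$ and $h$ are orthogonal. Their squared norms are $1+L_g$ and $e_0'h\le1$. Bessel's inequality gives, for every $w$,

$$w'(I+B)^{-1}w\ge\frac{(w'e_g)^2}{1+L_g}+(w'h)^2 .$$

Sum this over $w=w_{gj}$, $j=1,\dots,m$, and use (5). With $t=L_g/(1+L_g)$, we get $q\ge t+h'B_gh$. In particular $t\le q$, and

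$$L_g\,h'B_gh\le\frac{t(q-t)}{1-t}\le tq\le q^2 .$$

Since $e_0'B_ge_0\le\delta^2L_g$, the Cauchy–Schwarz inequality gives $e_0'B_gh\le\delta q$. Therefore $a(R_d)=e_0'Bh\le G\delta q=\delta d$.

(ii) Take $k=\lceil2\sqrt G\rceil+1$, which is at most $\min\{G,\frac83\sqrt G\}$. Since $K\ge2G$,

$$b(K,G,k)\le\exp\{-k(k-1)/(4G)\}\le e^{-1}.$$

Hence $a(P^k)\ge3/5$ and $\kappa_C\le5\sqrt G$. Part (i) gives $\kappa(R_d)\ge1/\delta\ge G$ for $d\le G$. For $d>G$, we have $\kappa(R_d)\ge\operatorname{tr}R_d\ge G$.

On the span of $e_1,\dots,e_G$, the quadratic form of $ZZ'$ is $m$ times the squared norm. Its $G$ largest eigenvalues are therefore at least $m$. Since $e_0'ZZ'e_0\le Gm\delta^2$, the projection of $e_0$ onto the corresponding eigenvectors has squared norm at most $1/G$. A monotone filter $A$ with eigenvalues $\chi_1\ge\chi_2\ge\cdots$ thus satisfies

$$a(A)\le\chi_1/G+\chi_{G+1}\le2\operatorname{tr}(A)/G .$$

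(iii) The bounds in (ii), together with (7), give $S(P^k)=O(1)$. For the other first stages, $\kappa/n$ is bounded away from zero. Apply Lemma 3(i) and (ii). ∎

### A.7 Proof of Proposition 2

Fix $G$. By symmetry and the uniqueness in Lemma 1, $\Lambda=\lambda I$. The matrix $Z'Z$ has $K-G$ eigenvalues equal to $\eta^2$. Its other eigenvalues $\ell_1,\dots,\ell_G$ stay bounded as $\eta\to0$. The equation $\operatorname{tr}R_G=G$ reads

$$\sum_{i=1}^G\frac{\lambda}{\lambda+\ell_i}=(K-G)\frac{\eta^2}{\lambda+\eta^2},$$

which forces $\lambda\to0$ as $\eta\to0$. At $\eta=0$, the vector $\bar e$ is a multiple of the sum of the instruments. Using that fixed coefficient vector shows that

$$1-a(R_G)=\min_\pi\{\|\bar e-Z\pi\|^2+\lambda\|\pi\|^2\}\to0 .$$

Choose $\eta(G)$ so that $a(R_G)\ge1-1/G$.

If $J$ misses group $g$, then $\bar e+\{\delta\sqrt G/(1-\delta)\}e_g$ is orthogonal to every instrument in $J$. Hence $\|P_J\bar e\|^2\le2G^{-3}$. Letting $p_k$ be the probability that $J$ meets every group, we obtain

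$$a(P^k)\le p_k+2G^{-3}.$$

For $k\le(1-\epsilon)G\log G$, a given group is missed with probability

$$\prod_{i<k}\Big(1-\frac{G}{G^2-i}\Big)\ge G^{-1+\epsilon-o(1)}.$$

These events are pairwise negatively correlated, because $1-2t\le(1-t)^2$. Chebyshev's inequality for the number of missed groups gives $p_k\le G^{-\epsilon+o(1)}$.

It follows that $\kappa(P^k)\ge G^{1+\epsilon-o(1)}$ for $G\le k\le(1-\epsilon)G\log G$. For $k<G$, we have $p_k=0$ and $\kappa(P^k)\ge G^3/2$. For the remaining $k$, use $\kappa(P^k)\ge k$. Since $\epsilon$ is arbitrary, the claims follow. ∎

### A.8 Proof of Proposition 3

For $t=1,2,3$, let $\bar z_t$ be the average of the instruments with $\gamma_j=t$. For $\pi\in\mathbb R^3$, write $z(\pi)=\sum_t\pi_t\bar z_t$.

*The reduced form.* By symmetry, $P^2z(\pi)=z(M\pi)$ for a $3\times3$ matrix $M$. We have $z_j'z(\pi)=\mathbf 1'\pi+O(1/m)$. In the regression of $z(\pi)$ on $(z_j,z_l)$, the coefficient on $z_j$ therefore tends to

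$$(\mathbf 1'\pi)\,\frac{\gamma_l}{\gamma_j+\gamma_l+\gamma_j\gamma_l}.$$

Averaging over pairs gives $M\to\mu\mathbf 1'$, where

$$\mu=\frac29\Big(\frac{122}{105},\frac{159}{220},\frac{202}{385}\Big)' .$$

For large $m$, the entries of $M$ are positive. Let $\pi$ be its Perron eigenvector, with $\mathbf 1'\pi=1$. Since $M\pi=\mu+o(1)$, the eigenvalue tends to $\mathbf 1'\mu>0$ and $\pi\to\mu/\mathbf 1'\mu$. Take $f$ proportional to $z(\pi)$. Then $v(P^2)=0$ and $\kappa(P^2)=O(1)$, so $S(P^2)=O(1/N)$.

*The ridge fit.* Suppose, for a contradiction, that $S(\bar R_d)=o(1/K)$ along a subsequence, with $d\le K$. We have $|a(\bar R_d)|\le1$ and $\operatorname{tr}\bar R_d^2\ge d^2(1/K-1/N)$. Thus (2) forces $q=d/K\to0$.

Put $p_j=1/(\gamma_j+\lambda_j)$ and $\tau=1/(1+\sum_jp_j)$. The Sherman–Morrison formula gives

$$\big[(Z'Z+\Lambda)^{-1}Z'Z\big]_{jl}=p_j\gamma_j1\{j=l\}+\tau p_j(1-p_l\gamma_l).$$

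Equation (1) then implies

$$p_j\gamma_j\le q,\qquad 1/\tau\le1+d,\qquad q/p_j=\gamma_j+\tau+O(q),\qquad q/p_j\le4 .$$

So the coefficient on $z_j$ in $R_dz(\pi)$ is $\tau p_j(1+o(1))$. By symmetry, it depends only on $\gamma_j$. Hence

$$R_dz(\pi)=(1-\tau)(1+o(1))\,z(\tilde\pi),$$

where $\mathbf 1'\tilde\pi=1$ and $1/\tilde\pi_t$ is proportional to $(t+\tau)(1+o(1))$.

*The angle.* At every limit point of $\tilde\pi$, the reciprocals of the entries form an arithmetic progression. This is false for $\mu$, because

$$\frac{105}{122}+\frac{385}{202}\ne\frac{440}{159}.$$

Thus $\|\tilde\pi-\pi\|$ is eventually bounded away from zero. For every real $\theta$,

$$\|z(\tilde\pi)-\theta z(\pi)\|^2\ge(1-\theta)^2+\frac{\|\tilde\pi-\theta\pi\|^2}{m}\ge\frac{\|\tilde\pi-\pi\|^2}{2m}.$$

Since $\|z(\tilde\pi)\|\to1$, we conclude that $v(R_d)\ge c/K$ for some $c>0$.

Finally, $a(R_d)=(1-\tau)(1+o(1))$ and $1-\tau\ge d/(4+d)$. So $a(R_d)>d/N$ eventually, and $0<a(\bar R_d)\le a(R_d)$. The correction does not change the component of $R_df$ orthogonal to $f$. Therefore $v(\bar R_d)\ge v(R_d)\ge c/K$, which is a contradiction. ∎

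### A.9 Lemmas

**Lemma 1.** *Under Assumption 1, equation (1) has a unique positive solution for each $0<d<r$.*

*Proof.* For $t\in\mathbb R^K$, let

$$F(t)=\log\det\Big(I+\sum_je^{t_j}z_jz_j'\Big)-\frac dK\sum_jt_j .$$

With $\lambda_j=e^{-t_j}$, equation (1) is $\nabla F(t)=0$. The determinant equals $\sum_J\det(Z_J'Z_J)\exp(\sum_{j\in J}t_j)$, whose coefficients are positive exactly when $|J|\le r$. These sets include the empty set and all singletons, so $F$ is strictly convex.

The convex hull of their indicator vectors is $\{x\in[0,1]^K:\mathbf 1'x\le r\}$. It contains $(d/K)\mathbf 1$ in its interior. Hence $F(t)\ge c\|t\|-C$ for some $c>0$ and $C$, and $F$ has a unique minimizer. ∎

**Lemma 2.** *If the entries of $\rho$ lie in $[0,1]$ and sum to at least $s>k-1$, then*

$$k\,\phi_k(\rho)\ge(s-k+1)\phi_{k-1}(\rho),\qquad \phi_k(\rho)\ge\frac{s(s-1)\cdots(s-k+1)}{k!}.$$

*Proof.* We have $k\phi_k(\rho)=\sum_{|L|=k-1}(\prod_{i\in L}\rho_i)\sum_{i\notin L}\rho_i$, and each inner sum is at least $s-k+1$. The second inequality follows by induction. ∎

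**Lemma 3.** *Let Assumption 2 hold, and let $A\ne0$ be a nonrandom sequence of symmetric matrices.*

*(i) If $S(A)=O(1)$, then $\widehat\beta(A)$ is $\sqrt n$-consistent. If $S(A)\to0$, it is efficient.*

*(ii) If $A\succeq0$, then $\widehat\beta(A)$ is consistent if and only if $\kappa(A)/n\to0$.*

*(iii) If $A\succeq0$ and $\widehat\beta(A)$ is efficient, then $S(A)\to0$.*

*Proof.* Write $\widehat\beta-\beta=U/D$, where $U=X'A\varepsilon$ and $D=X'AX$. When $a(A)\ne0$, rescale $A$ so that $a(A)=1$. Then $\|Af\|^2=n(1+v)$, and normal moment formulas give

$$EU^2=n\{\sigma_\varepsilon^2+S(A)\},\qquad E(D-n)^2\le Cn\{1+S(A)\}. \tag{13}$$

Part (i) follows from (13), the definition (2), and $f'\varepsilon\sim N(0,n\sigma_\varepsilon^2)$.

Now let $A\succeq0$. Then $\|Af\|^2\le\kappa n$ and $\operatorname{tr}A^2\le\kappa^2$. If $\kappa=o(n)$, it follows that $S(A)=o(n)$, and (13) gives consistency.

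For the converse statements, we use Gaussian hypercontractivity: a polynomial $U$ of degree at most two in normal variables satisfies $EU^4\le81(EU^2)^2$ (Janson, 1997, Chapter 5). The Paley–Zygmund inequality gives $\Pr(U^2\ge EU^2/2)\ge1/324$. Since $D\ge0$, Markov's inequality gives $\Pr(D>648\,ED)\le1/648$. Thus, with probability at least $1/648$,

$$|\widehat\beta-\beta|\ge c\,\frac{\|Af\|+\operatorname{tr}A}{f'Af+\operatorname{tr}A}.$$

The right side equals $c$ if $a(A)=0$, and otherwise it equals

$$c\,\frac{\sqrt{n(1+v)}+\kappa}{n+\kappa}.$$

Consistency therefore requires $\kappa=o(n)$, which completes (ii).

By the same bound, efficiency requires $\kappa=O(\sqrt n)$ and $v=O(1)$. Then $S(A)=O(1)$, and $D/n\to1$ in probability by (13). Hence $U/\sqrt n\to N(0,\sigma_\varepsilon^2)$ in distribution. Its fourth moments are bounded, so $EU^2/n\to\sigma_\varepsilon^2$. By (13), $S(A)\to0$. ∎
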